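# Finding the Handlebars: The Label Complexity of Hidden Monotonic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hand-labeled examples does a learner need if it is not told which features are monotonic? Downey and Etzioni showed that none are needed when a *given* set of Monotonic Features (MFs) is conditionally independent of the other features, and the target is learnable from those other features under classification noise. This paper keeps these assumptions and hides the set.

Suppose there are $d$ binary features, and each hidden MF separates the classes by squared Hellinger distance at least $\kappa$. We prove that unlabeled data and $O(\log(d/\epsilon)/(\kappa\epsilon))$ labels suffice to reach error $\epsilon$. The bound does not depend on the concept class, the size of the hidden set, or the dependencies inside it. For $\kappa\le1/8$, $\epsilon\le1/88$ and $d\ge(\kappa\epsilon)^{-2}$, we give a matching lower bound. For fixed $\kappa$, our method is a polynomial-time reduction to noise-tolerant learning. If learning parity with noise is hard, no such reduction is also polynomial in $1/\kappa$.

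## 1 Introduction

How much is it worth to be told which features are monotonic? Downey and Etzioni [9] call a feature *monotonic* if larger values make the positive class more likely. Their Theorem 4 shows that such a feature can replace all hand-labeled data. The learner receives a set $M$ of MFs that is independent of the remaining features given the class. It thresholds one member of $M$ to obtain a noisy label, and trains on the features outside $M$.

The same paper considers a second setting, in which $M$ is unknown and a few labels are available. Its algorithm for that setting, MFA-SSL, selects the features most strongly associated with the class. The algorithm performs well on text, but comes with no guarantee.

Association with the class does not identify $M$. Suppose that features from the body of a web page and from its incoming links are stored in one table, with no record of their origin. The link features may be a suitable set $M$, but many body features are monotonic too. Nor is it enough to find one member of $M$. Another member left among the training features may share its errors, so that the label noise is no longer random. Discarding a feature outside $M$ may make the target impossible to express.

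Applying the theorem thus appears to require the entire partition, which can take $d$ bits to describe. We show that about $\log d$ labels are enough, provided each member of $M$ is individually informative. Each informative feature can either be placed on its side of the partition by a simple test, or it supplies nearly independent evidence about the class. All the tests can share one small labeled sample, and a few pieces of independent evidence already make an accurate classifier.

### 1.1 Contribution

Assume that $M$ is conditionally independent of the other features, that those features determine the class, and that every member of $M$ has strength at least $\kappa$ (Definition 1). For binary features and constant confidence, we prove the following.

1. Unlabeled data and $O(\log(d/\epsilon)/(\kappa\epsilon))$ labels suffice for error $\epsilon$, for every concept class and every size of $M$. For fixed $\kappa$, the method is efficient whenever the underlying noise-tolerant learner is.

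2. For $\kappa\le1/8$, $\epsilon\le1/88$ and $d\ge64/\kappa$, every learner needs $\Omega(\log(\kappa d)/(\kappa\epsilon))$ random labeled examples, even if it knows the unlabeled distribution. The two bounds match when $d\ge(\kappa\epsilon)^{-2}$.

3. If learning parity with noise is hard, the running time cannot be made polynomial in $1/\kappa$, even with any fixed polynomial number of labels.

Section 2 defines the problem. Section 3 states the upper bound, proves the lower bounds, and discusses earlier work. Section 4 gives the learning method and its analysis.

## 2 Formal Framework

Instances are tuples $\mathbf x\in\{0,\dots,r\}^d$, and labels are $y\in\{0,1\}$. Binary features correspond to $r=1$. The learner has the following inputs:

- Labeled examples drawn i.i.d. from a distribution $P(\mathbf x,y)$.
- Unlabeled examples drawn i.i.d. from $P(\mathbf x)$.
- Parameters $\kappa\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$.

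With probability at least $1-\delta$, it must output a classifier $h$ with $P(h(\mathbf x)\ne y)\le\epsilon$.

As in [9], feature $i$ is an MF if it is non-constant and $P(y=1\mid x_i=v)$ is strictly increasing in $v$. For a concept class $\mathcal C$, we write $\mathcal C_{\neg M}$ for the concepts that ignore the features in $M$.

For distributions on a finite set, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. It is a metric, it does not increase under marginalization, and

$$H^2(P,Q)\le\|P-Q\|_1,\qquad \sum\sqrt{PQ}=1-\tfrac12H^2(P,Q),\qquad H^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}.$$

**Definition 1** *The **strength** of a binary variable $z$ is $H^2(P(z\mid y=1),P(z\mid y=0))$. The **threshold bits** of feature $i$ are the variables $\mathbf 1[x_i\ge v]$ for $v=1,\dots,r$. The strength of a feature is the largest strength of any of its threshold bits.*

A bit of strength at least $\kappa$ satisfies

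$$|P(z=1\mid y=1)-P(z=1\mid y=0)|\ge\kappa/2. \tag{1}$$

**Definition 2** *A problem has **hidden MF structure of strength $\kappa$** if there is a nonempty set $M\subset\{1,\dots,d\}$, unknown to the learner, with three properties:*

- *Every feature in $M$ is an MF of strength at least $\kappa$.*
- *The tuples $\mathbf x_M$ and $\mathbf x_{\neg M}$ are independent given $y$.*
- *The label is $y=f(\mathbf x)$ for some $f\in\mathcal C_{\neg M}$.*

Features outside $M$ may also be monotonic, and may be stronger than those inside. Dependence within each side is arbitrary.

Finally, we assume a noise-tolerant learner $\Phi$. It receives a set of features to ignore and examples restricted to the other features. Suppose the set is the true $M$, and labels are flipped independently at a common rate of at most $1/2-\kappa/8$. Then $\Phi$ must return a hypothesis of error at most $\epsilon^2/32$ with probability at least $3/4$. Nothing is required for other sets.

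Let $T_\Phi$ be a known bound on the time to run $\Phi$ and to evaluate its hypothesis. All runs are cut off at that bound. If $\mathcal C_{\neg M}$ is efficiently PAC learnable with classification noise given $M$, then $T_\Phi$ is polynomial. If efficiency is ignored, a suitable $\Phi$ exists for every class: take a majority vote at each instance.

## 3 Theory of Hidden Monotonic Features

We first state that logarithmically many labels compensate for not knowing $M$. We then show that this number is optimal in high dimension, and that weak MFs also carry a computational cost.

**Theorem 3** *Given $\Phi$, every problem with hidden MF structure of strength $\kappa$ can be learned from*

$$O\!\left(\frac1{\kappa\epsilon}\log\frac{dr}{\epsilon\delta}\right)$$

*labeled examples. The running time and the number of unlabeled examples are at most $(1/\epsilon)^{O(1/\kappa)}\cdot\mathrm{poly}(d,r,1/\delta,T_\Phi)$.*

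The proof is in Section 4. The next theorem shows that the factors $\log d$, $1/\kappa$ and $1/\epsilon$ must multiply.

**Theorem 4** *Let $\kappa\le1/8$, $\epsilon\le1/88$ and $d\ge64/\kappa$. There are a distribution $P(\mathbf x)$ on $\{0,1\}^d$ and a family of monotone disjunctions, each giving hidden MF structure of strength $\kappa$, with the following property. Any learner that reaches error $\epsilon$ with probability at least $1/2$ on every target in the family needs*

$$\Omega\!\left(\frac{\log(\kappa d)}{\kappa\epsilon}\right)$$

*labeled examples. This holds even if it knows $P(\mathbf x)$ and knows that all features $i$ with $d/2<i<d$ belong to $M$.*

**Proof.** Set $k=\lfloor1/(8\kappa)\rfloor$, $p=1/(2k)\ge4\kappa$ and $\beta=22\epsilon\le1/4$. With probability $1/2$, let $\mathbf x=0$. Otherwise call the example *active*, and draw its features independently, with $P(x_d=0)=\beta$ and $P(x_i=1)=p$ for $i<d$. For a set $J$ of $k$ features among the first $\lfloor d/2\rfloor$, define

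$$y_J=x_d\vee\bigvee_{i\in J}x_i,\qquad M_J=\{1,\dots,d-1\}\setminus J.$$

Given $y_J=0$, the features outside $M_J$ are constant. Given $y_J=1$, the example is active, so the features in $M_J$ are independent of the others. Thus conditional independence holds. For $i\in M_J$,

$$P(x_i=1\mid y_J=1)=p,\qquad P(x_i=1\mid y_J=0)=p\,P(\text{active}\mid y_J=0)\le p\beta\le p/4.$$

Hence $i$ is an MF of strength at least $(\sqrt p-\sqrt{p/4})^2=p/4\ge\kappa$.

Among the first $\lfloor d/2\rfloor$ features, form $k$ disjoint blocks of size $q=\lfloor d/(2k)\rfloor\ge\lfloor4\kappa d\rfloor\ge256$. Consider sets $J$ with one feature from each block. Greedy selection gives a family $\mathcal J$ whose members pairwise differ in at least $k/2$ blocks, with

$$|\mathcal J|\ge\frac{q^k}{2^kq^{k/2}}=(q/4)^{k/2}\ge8.$$

Distinct $J,J'\in\mathcal J$ satisfy $|J\triangle J'|\ge k$. Their targets disagree if the example is active, $x_d=0$, and exactly one feature of $J\cup J'$ is on, that feature lying in $J\triangle J'$. Therefore

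$$P(y_J\ne y_{J'})\ge\frac\beta2\,kp\,(1-p)^{2k-1}\ge\frac{\beta}{4e}>2\epsilon.$$

A hypothesis of error at most $\epsilon$ consequently identifies $J$.

Choose $J$ uniformly from $\mathcal J$. By Fano's inequality, the mutual information between $J$ and the data of a successful learner is at least $\frac12\ln|\mathcal J|-\ln2\ge\frac16\ln|\mathcal J|$. The instances are independent of $J$. A label is determined by its instance unless $x_d=0$ and $\mathbf x\ne0$, an event of probability at most $\beta/2$. So $n$ labels supply at most $11\epsilon n\ln2$ nats. Since $\ln|\mathcal J|=\Omega(\log(\kappa d)/\kappa)$, the bound follows. □

In this example, the score $P(y=1,x_i=1)$ that MFA-SSL uses for the positive class ranks every feature outside $M_J$ above every feature inside it. Also, taking $\kappa=64/d$ for $d\ge512$ gives a lower bound of $\Omega(d/\epsilon)$. A hidden pair of conditionally independent views is therefore not enough for a logarithmic bound without a condition such as strength.

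When $d\ge(\kappa\epsilon)^{-2}$, we have $\kappa d\ge\sqrt d$ and $1/\epsilon\le\sqrt d$, so the two theorems match.

**Corollary 5** *For binary features, constant $\delta$, $\kappa\le1/8$, $\epsilon\le1/88$ and $d\ge(\kappa\epsilon)^{-2}$, the worst-case label complexity of hidden MF structure of strength $\kappa$, given unlimited unlabeled data, is $\Theta(\log d/(\kappa\epsilon))$.*

The running time in Theorem 3 is exponential in $1/\kappa$. To rule out polynomial dependence, we use the standard assumption that learning parity with noise (LPN) is hard; see [4]. Write $\chi_J(v)=\prod_{i\in J}v_i$.

**Definition 6** *An **LPN sample** for $J\subset\{1,\dots,k\}$ consists of a uniform $v\in\{\pm1\}^k$ and the value $\chi_J(v)$, flipped independently with probability $1/4$. The **LPN assumption** is that no randomized polynomial-time algorithm recovers a uniformly random $J$ from such samples with non-negligible probability.*

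**Theorem 7** *Under the LPN assumption, for every constant $c$ there is a family of problems with $d$ binary features, hidden MF structure of strength $1/(16d^2)$, and polynomial $T_\Phi$, on which no polynomial-time learner reaches error $1/10$ with probability $2/3$ from $d^c$ labeled examples and unlabeled data.*

The degree of $T_\Phi$ depends on $c$. Theorem 3 learns these problems from $O(d^2\log d)$ labels, given enough time.

**Proof.** We use labels $\pm1$. Let $k$ be even and $\ell=\lceil2c\log_2(3k)\rceil+7$. An instance is a pair $(u,z)\in\{0,1\}^\ell\times\{\pm1\}^{2k}$, so $2k\le d\le3k$ for large $k$. The concepts are

$$y=g(u)\chi_J(z),$$

where $g$ is any $\pm1$-valued function and $|J|=k$. Let $M$ consist of the coordinates of $z$ outside $J$. Every concept in $\mathcal C_{\neg M}$ has this same $J$. Given $M$, a learner can therefore multiply noisy labels by $\chi_J(z)$ and take a majority vote at each of the polynomially many values of $u$. So $T_\Phi$ is polynomial.

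Put $\gamma=1/(8k)$ and $L_\pm(z)=\prod_{i=1}^{2k}(1\pm\gamma z_i)\in[3/4,4/3]$. Let $(u,z)$ have density $L_{y(u,z)}(z)$ with respect to the uniform distribution. For each $u$, this density has mean one over $z$: in the expansion of the product, a nonempty even set contributes zero, and so does an odd set, because $|J|$ is even. In particular, $u$ is uniform.

Given $(u,z_J)$, the features in $M$ are independent with mean $\gamma y$. Hence conditional independence holds, and each is an MF of strength $2-2\sqrt{1-\gamma^2}\ge\gamma^2\ge1/(16d^2)$.

Suppose a learner as in the statement exists. Given LPN samples on $k$ coordinates, try each possible size of the secret. Append $k$ random coordinates, and multiply in a known parity on them that brings the total size to $k$. For the right guess, we obtain LPN samples for a set $J$ as above. We now simulate the learning problem for this $J$ and a uniformly random $g$.

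*Labeled examples.* The values of $u$ in $d^c$ examples are distinct except with probability at most $1/100$. Condition on their being distinct. Averaged over $g$, the pairs $(z,y)$ are then independent, each with probability $\frac12 2^{-2k}L_y(z)$. That is, $y$ is uniform and the $z_i$ are independent with mean $\gamma y$. We can draw these examples without knowing $J$.

Write $(z_u,y_u)$ for the example drawn at $u$. It implicitly fixes $g(u)=y_u\chi_J(z_u)$. For every other $u$, take $z_u=(1,\dots,1)$ and a uniform $y_u=g(u)$. The target is now $y(u,z)=y_u\chi_J(z\odot z_u)$, where $\odot$ is the coordinatewise product.

*Unlabeled examples.* Take an LPN sample $(v,\nu)$ and a uniform $u$, and put $z=v\odot z_u$. Then $(u,z)$ is uniform and $E[y_u\nu\mid u,z]=y(u,z)/2$. Keep $(u,z)$ with probability

$$\frac12\left[\frac{L_+(z)+L_-(z)}2+y_u\nu\,\big(L_+(z)-L_-(z)\big)\right].$$

This number lies in $[0,1]$, and its expectation given $(u,z)$ is $L_{y(u,z)}(z)/2$. The retained examples have exactly the required distribution.

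With probability at least $1/2$, the learner returns $h$ of error at most $1/10$. Its error under the uniform distribution is then at most $2/15$. For uniform $(u,z)$, whether flipping $z_i$ changes $h(u,z)$ agrees with whether $i\in J$, with probability at least $11/15$. Majority votes recover $J$, and fresh LPN samples identify the correct candidate among the guesses. This contradicts the assumption. □

### 3.1 Relation to Other Approaches

The usual theory of conditionally independent views takes the partition as input. This includes the theorem of Blum and Mitchell [5] on which [9] builds, the one-label result of Balcan and Blum [1], the supervised bounds of Darnstädt, Simon and Szörényi [8], and the consistency theorem of Blanchard et al. [3].

For an unknown partition and an arbitrary concept class, the best guarantee we can extract from this work comes from trying every candidate for $M$ and validating the results. For binary features, that takes on the order of $|M|\log(ed/|M|)/\epsilon$ labels. When half the features lie in $M$, this means order $d/\epsilon$ labels and exponential time, even for constant $\kappa$. Theorem 3 makes the labels logarithmic in $d$ and the reduction polynomial.

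Heuristics for splitting features have been studied by Nigam and Ghani [13], by Chen, Weinberger and Chen [7], and by Du, Ling and Zhou [10]. The last of these studies found splitting effective with large labeled sets and unreliable with small ones. Guarantees for learning dependency graphs, such as [6] and [15], assume sparsity and a lower bound on the strength of each dependency. We need neither, because we do not have to recover a graph.

Our method borrows several tools. Recovering joint statistics with a hidden label from a noisy proxy is standard [11, 12]. Robust testing in Hellinger distance goes back to Le Cam and Birgé [2]. Limiting a greedy search by how much can be learned about one bit is in the spirit of Bresler [6]. Lemma 11 is a quantitative form of known results [5, 9, 14]. The new step is Theorem 10, in which unlabeled data alone decides which tests to run, so that one labeled sample can answer all of them.

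## 4 A General Method for Hidden Monotonic Features

This section proves Theorem 3. We first show that nearly independent bits yield an accurate vote. We then give a procedure that finds either such bits or the hidden partition, and finally combine it with $\Phi$.

### 4.1 Voting with Nearly Independent Features

**Lemma 8** *Let $P$ and $Q$ be laws of $(u,v,y)$, with $u$ and $v$ independent given $y$ under $Q$. If $H(P,Q)\le s$, then*

$$E_P\,H^2\big(P(v\mid u,y),P(v\mid y)\big)\le16s^2.$$

**Proof.** Subscripts denote marginals and conditionals. The left side equals $H^2(P,P_{uy}P_{v|y})$. Put $R=P_{uy}Q_{v|y}$. Then $H(Q,R)=H(Q_{uy},P_{uy})\le s$, so $H(P,R)\le2s$. Moreover, $H(R,P_{uy}P_{v|y})=H(R_{vy},P_{vy})\le2s$. The triangle inequality finishes the proof. □

The point of the next lemma is that departures from independence do not accumulate as more bits vote.

**Lemma 9** *Let $z_1,\dots,z_K$ be bits of strength at least $\kappa$, and let $w$ be any further discrete variable. Define*

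$$e_t=H^2\big(P(z_t\mid y,w,z_1,\dots,z_{t-1}),\,P(z_t\mid y)\big).$$

*If $E[e_t]\le\lambda$ for every $t$, then some classifier based on $z_1,\dots,z_K$ has error at most $\exp(-K\kappa/256)+256\lambda/\kappa$.*

**Proof.** Let $q_{t,y}$ be the law of $z_t$ given $y$, and set

$$\psi_t=\frac{q_{t,1}-q_{t,0}}{q_{t,1}+q_{t,0}},\qquad \Delta_t=\sum\frac{(q_{t,1}-q_{t,0})^2}{q_{t,1}+q_{t,0}}\ge\kappa,\qquad X_t=(2y-1)\psi_t(z_t).$$

Predict $1$ when $\sum_t\psi_t(z_t)>0$. An error requires $\sum_tX_t\le0$.

Fix $(y,w,z_1,\dots,z_{t-1})$. Let $\mu$ be the resulting law of $z_t$, and let $q=q_{t,y}$. We have $|X_t|\le1$, $E_qX_t=\Delta_t/2$ and $E_qX_t^2\le\Delta_t$. Pointwise,

$$\mu-q=2\sqrt q(\sqrt\mu-\sqrt q)+(\sqrt\mu-\sqrt q)^2,\qquad \mu\le2q+2(\sqrt\mu-\sqrt q)^2.$$

With the Cauchy–Schwarz inequality, these give

$$E_\mu X_t\ge\frac{\Delta_t}2-2\sqrt{\Delta_te_t}-e_t\ge\frac{\Delta_t}4-5e_t,\qquad E_\mu X_t^2\le2\Delta_t+2e_t.$$

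Since $\exp(s)\le1+s+s^2$ for $|s|\le1$,

$$E_\mu\exp(-X_t/16)\le1-\Delta_t/128+e_t\le\exp(e_t-\kappa/128).$$

The value $e_t$ is determined by the conditioning. Iterating over $t$ therefore gives

$$E\exp\Big(-\tfrac1{16}\sum_tX_t-\sum_te_t\Big)\le\exp(-K\kappa/128).$$

Hence the event that $\sum_tX_t\le0$ and $\sum_te_t\le K\kappa/256$ has probability at most $\exp(-K\kappa/256)$. By Markov's inequality, $\sum_te_t>K\kappa/256$ has probability at most $256\lambda/\kappa$. □

### 4.2 Finding a Partition or a Classifier

The following theorem involves no concept class, and the label need not be a function of the bits.

**Theorem 10** *Let $z_1,\dots,z_D$ be bits of strength at least $\kappa$. Suppose they have an unknown partition $A\cup B$ with $z_A$ and $z_B$ independent given $y$. From $O(\log(D/\delta)/(\kappa\epsilon))$ labeled examples, one can compute a list of sets and classifiers that, with probability at least $1-\delta$, contains either $B$ or a classifier of error at most $\epsilon$. The list size, running time and number of unlabeled examples are at most $(1/\epsilon)^{O(1/\kappa)}\mathrm{poly}(D/\delta)$.*

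**Proof.** Include the empty set and the full set in the list. We may then assume that $A$ and $B$ are both nonempty. Set

$$K=\Big\lceil\frac{256}\kappa\ln\frac4\epsilon\Big\rceil,\quad \theta=\frac{\kappa\epsilon}{2^{16}},\quad n=\Big\lceil\frac2\theta\ln\frac{3D}\delta\Big\rceil,\quad \xi=\frac\delta{5nD},\quad \zeta=\frac{\kappa^2\xi}{160}.$$

Note that $3\xi\le\theta$.

*Estimation without labels.* For a bit $c$, write $p_{c,y}=P(z_c=1\mid y)$. Given guesses $\hat p_{c,0},\hat p_{c,1}\in[0,1]$ that differ by at least $\kappa/4$, define

$$W_c(1)=\frac{z_c-\hat p_{c,0}}{\hat p_{c,1}-\hat p_{c,0}},\qquad W_c(0)=1-W_c(1).$$

For a set $U$ of at most $K+1$ bits, form the table whose $(u,y')$ entry is the average of $\mathbf 1[z_U=u]\,W_c(y')$ over a batch of unlabeled examples. Let $\mathrm{Est}_c(U)$ be a probability table nearest to it in $\ell_1$.

Suppose that all of $U$ lies on the side opposite $c$, and that both guesses are within $\zeta$ of the truth. We claim that, except with probability $\delta/(6D)$,

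$$\|\mathrm{Est}_c(U)-P(z_U,y)\|_1\le\xi. \tag{2}$$

With exact guesses, conditional independence gives $E[W_c(y')\mid z_U,y]=\mathbf 1[y=y']$, so the table is unbiased. By (1), inexact guesses change each weight by at most $4\zeta/\kappa+16\zeta/\kappa^2\le20\zeta/\kappa^2$. The $\ell_1$ bias is thus at most $40\zeta/\kappa^2=\xi/4$.

The weights have magnitude at most $4/\kappa$, and the table has at most $2^{K+2}$ entries. By Hoeffding's inequality, a batch of size $\mathrm{poly}(2^K,1/(\kappa\xi),\log(D/\delta))$ makes the $\ell_1$ sampling error at most $\xi/4$ with the required probability. Passing to a nearest probability table at most doubles the total error. This proves (2).

*The procedure.* Draw one labeled sample $D_L$ of size $n$, and one independent unlabeled batch for each bit $i$. On this same data, run SPLIT (Figure 1) for every choice of:

- two distinct bits $a$ and $b$;
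- guesses $\hat p_{a,0},\hat p_{a,1},\hat p_{b,0},\hat p_{b,1}$ on a grid of mesh $\zeta$, with each pair separated as above;
- an advice string in $\{A,B\}^K$.

Add every output to the list. There are at most $D^22^K\,O(\zeta^{-4})$ runs, which gives the stated resource bounds.¹

```
SPLIT(a, b, guesses, advice)
  1. Assign a to A and b to B.  Set S = {a}, T = {b}.
  2. For each other bit i, in order, using batch i:
       Q_A = Est_b(S ∪ {i})(z_S, z_i, y) · Est_a(T)(z_T | y)
       Q_B = Est_a(T ∪ {i})(z_T, z_i, y) · Est_b(S)(z_S | y)
       If H²(Q_A, Q_B) > θ:                        (i is tested)
         Assign i to the side whose table gives D_L the
         larger likelihood.
       Else:                                       (i is ambiguous)
         Assign i to the side named by the next advice letter.
         Add i to S if that side is A, and to T otherwise.
         If this was letter K, output the Bayes classifier
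         of that side's table and stop.
  3. Output the set of bits assigned to B.
```

Figure 1: Pseudocode for SPLIT. The tables $Q_A$ and $Q_B$ are competing laws for $(z_S,z_T,z_i,y)$. Conditionals on events of probability zero are chosen arbitrarily. Tested bits never join $S$ or $T$.

*The truthful run.* Fix $a\in A$ and $b\in B$, with guesses within $\zeta$ of the truth. By (1), these guesses are separated as required. Consider the run in which each advice letter names the true side of its bit. Whatever the data, this is one of the enumerated runs, and it maintains $S\subset A$ and $T\subset B$.

When bit $i$ is reached, $S$ and $T$ depend only on earlier unlabeled batches. So (2) applies to both estimates in the table for the true side of $i$. With probability at least $1-\delta/3$, all these estimates satisfy (2). Fix unlabeled batches for which this holds. All sets and tables in the truthful run are now fixed, independently of $D_L$.

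Let $P_i$ be the true law of $(z_S,z_T,z_i,y)$, and let $Q_i$ be the table for the true side of $i$. We claim that

$$\|P_i-Q_i\|_1\le3\xi. \tag{3}$$

By symmetry, take $i\in A$, so that $P_i=P(z_S,z_i,y)P(z_T\mid y)$. Let $G=\mathrm{Est}_a(T)$. Replacing the second factor by $G(z_T\mid y)$ changes the law by

$$\|P(y)G(z_T\mid y)-P(z_T,y)\|_1\le\|P(y)-G(y)\|_1+\|G-P(z_T,y)\|_1\le2\xi.$$

Replacing the first factor by its estimate adds at most $\xi$. This proves (3).

*Tested bits are assigned correctly.* If the labeled examples followed $Q_i$, the wrong table would attain at least the likelihood of $Q_i$ with probability at most

$$\Big(\sum\sqrt{Q_AQ_B}\Big)^n\le\exp(-n\theta/2)\le\frac\delta{3D}.$$

This is Markov's inequality for the square root of the likelihood ratio. By (3), drawing the examples from $P_i$ instead adds at most $3n\xi/2\le\delta/(3D)$. All tests are therefore correct with probability at least $1-2\delta/3$. In that case, if the truthful run reaches Step 3, it outputs $B$.

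*Ambiguous bits give a classifier.* Let $i$ be ambiguous, and again take $i\in A$. By (3),

$$H(P_i,Q_B)\le\sqrt{3\xi}+\sqrt\theta\le2\sqrt\theta.$$

By construction, $z_i$ and $z_S$ are independent given $y$ under $Q_B$, however inaccurate its factors may be. Marginalizing out $z_T$ and applying Lemma 8 gives

$$E\,H^2\big(P(z_i\mid z_S,y),P(z_i\mid y)\big)\le64\theta.$$

Since $S\cup\{i\}\subset A$ and $T\subset B$, we also have $P(z_i\mid z_S,y)=P(z_i\mid z_S,z_T,y)$. The case $i\in B$ is symmetric.

The set $S\cup T$ consists of $a$, $b$ and the earlier ambiguous bits. If the run meets $K$ ambiguous bits, Lemma 9 therefore applies with $w=(z_a,z_b)$ and $\lambda=64\theta$. Some classifier on these bits has error at most

$$\exp(-K\kappa/256)+2^{14}\theta/\kappa\le\epsilon/2.$$

By (3), the Bayes classifier of the final table has error at most $\epsilon/2+3\xi\le\epsilon$. □

### 4.3 From a Partition to a Classifier

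Once $M$ is found, no further labels may be spent on tuning $\Phi$, since their number could then depend on the concept class. The following lemma avoids this.

**Lemma 11** *Assume hidden MF structure, with both classes of probability at least $\epsilon/4$. Given $M$ and a threshold bit $z$ of a feature in $M$, where $z$ has strength at least $\kappa$, one can find a classifier of error at most $\epsilon/4$ with probability at least $1-\delta/4$. This uses no labels and takes time $\mathrm{poly}(d,r,T_\Phi,1/\kappa,1/\epsilon,\log(1/\delta))$.*

**Proof.** Let $p_y=P(z=1\mid y)$. Monotonicity and (1) give $g=p_1-p_0\ge\kappa/2$.

For $t\in[0,1]$, label an unlabeled example positive with probability $(1+z-t)/2$. At $t=(p_0+p_1)/2$, conditional independence makes these labels a sample for $\mathbf x_{\neg M}$ with classification noise of rate $1/2-g/4\le1/2-\kappa/8$.

Try every $t$ on a grid of mesh $1/(4T_\Phi)$. At the grid point nearest the correct value, the input to $\Phi$ changes by at most $1/8$ in total variation, so $\Phi$ succeeds with probability at least $1/2$. Run it $O(\log(1/\delta))$ times at each grid point. With probability at least $1-\delta/8$, some output has error at most $\epsilon^2/32$.

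Every output $h$ depends only on $\mathbf x_{\neg M}$, so $\mathrm{Cov}(h,z)=g\,\mathrm{Cov}(h,y)$. Furthermore, the deficit

$$\mathrm{Var}(y)-\mathrm{Cov}(h,y)=P(y=0)P(y=1,h=0)+P(y=1)P(y=0,h=1)$$

lies between $(\epsilon/4)P(h\ne y)$ and $P(h\ne y)$.

Using fresh unlabeled data, estimate every $\mathrm{Cov}(h,z)$ to within $\kappa\epsilon^2/128\le g\epsilon^2/64$, with total failure probability $\delta/8$. The output with the largest estimate has deficit at most $\epsilon^2/16$, and hence error at most $\epsilon/4$. □

**Proof of Theorem 3.** We build a list of candidates that contains one of error at most $\epsilon/4$, and then select from it. Each stage uses fresh data and fails with probability at most $\delta/4$. The list includes both constant classifiers, so in analyzing the first three stages we may assume that each class has probability at least $\epsilon/4$.

*Screening.* For the empirical law $\hat q$ of $m$ independent bits with law $q$, the Chernoff bound and the inequality $\mathrm{KL}\ge H^2$ give $\Pr[H^2(\hat q,q)\ge s]\le2\exp(-ms)$. A sample of $O(\log(dr/\delta)/(\kappa\epsilon))$ labels thus contains enough examples of each class to estimate both class-conditional laws of all $dr$ threshold bits to Hellinger distance $\sqrt\kappa/8$.

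Keep the bits whose two estimated laws are at distance at least $3\sqrt\kappa/4$. Every bit of strength at least $\kappa$ is kept, and every kept bit has strength at least $\kappa/4$.

*Splitting.* Let $B$ be the kept bits that come from features in $M$, and let $A$ be the other kept bits. Apply Theorem 10 with parameters $\kappa/4$, $\epsilon/4$ and $\delta/4$. Add the classifiers it returns to the candidates.

*Training.* For each returned set $B'$, let $M'$ be the set of features with a bit in $B'$. For each bit $z\in B'$, run the procedure of Lemma 11 on $(M',z)$ and add its output to the candidates.

Every feature in $M$ has a bit of strength at least $\kappa$, and that bit is in $B$. So $B'=B$ gives $M'=M$, and at least one choice of $z$ satisfies the lemma. Under either outcome of Theorem 10, some candidate has error at most $\epsilon/4$.

*Selection.* The number $N$ of candidates satisfies

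$$\log N=O\!\left(\frac{\log(1/\epsilon)}\kappa+\log\frac{dr}\delta\right).$$

Draw $O(\log(N/\delta)/\epsilon)$ labeled examples and return the candidate with the fewest mistakes. By multiplicative Chernoff bounds, the good candidate has empirical error at most $\epsilon/2$, while every candidate with true error above $\epsilon$ has empirical error above $\epsilon/2$. Adding the costs of the four stages gives the theorem. □

## 5 Conclusions

Under the assumptions that let known MFs replace hand labels, hiding their identities costs $\Theta(\log d/(\kappa\epsilon))$ labels, for binary features of strength $\kappa$ in the high-dimensional range of Corollary 5. The upper bound is the same for every concept class and every size of the hidden set. It rests on each member of that set being informative by itself. Monotonicity is used only to orient the noisy labels.

Two questions remain open. Our label bounds can differ by a logarithmic factor when $d$ is small relative to $1/\kappa$ or $1/\epsilon$. Also, Theorem 7 excludes running time polynomial in $1/\kappa$, but leaves open whether the factor $(1/\epsilon)^{O(1/\kappa)}$ can be replaced by $2^{O(1/\kappa)}\mathrm{poly}(1/\epsilon)$.

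## Footnotes

¹ We count arithmetic operations on real numbers. Comparing $H^2(Q_A,Q_B)$ with $\theta$ only to within a factor of two changes the constants and nothing else.

## References

[1] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 1983.

[3] G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott. Classification with asymmetric label noise: Consistency and maximal denoising. *Electronic Journal of Statistics*, 10(2), 2016.

[4] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[5] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

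[6] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[7] M. Chen, K. Q. Weinberger, and Y. Chen. Automatic feature decomposition for single view co-training. In *ICML*, 2011.

[8] M. Darnstädt, H. U. Simon, and B. Szörényi. Supervised learning and co-training. *Theoretical Computer Science*, 519, 2014.

[9] D. Downey and O. Etzioni. Look Ma, no hands: Analyzing the monotonic feature abstraction for text classification. In *NIPS*, 2008.

[10] J. Du, C. X. Ling, and Z.-H. Zhou. When does co-training work in real data? *IEEE Transactions on Knowledge and Data Engineering*, 23(5), 2011.

[11] Y. Halpern, S. Horng, and D. Sontag. Anchored discrete factor analysis. arXiv:1511.03299, 2015.

[12] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

[13] K. Nigam and R. Ghani. Analyzing the effectiveness and applicability of co-training. In *CIKM*, 2000.

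[14] L. Ralaivola, F. Denis, and C. N. Magnan. CN = CPCN. In *ICML*, 2006.

[15] P. Varma, F. Sala, A. He, A. Ratner, and C. Ré. Learning dependency structures for weak supervision models. In *ICML*, 2019.
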